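# Self-Labeling Sensing Matrices: Stable Sparse Recovery under Arbitrary Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a matrix $\mathbf B^\natural\in\mathbb R^{p\times m}$ with approximately $k$-sparse columns from $\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W$, where the permutation $\mathbf\Pi^\natural$ is arbitrary and the sensing matrix $\mathbf X$ may be designed. Our first design appends a small fraction of check rows to a Gaussian matrix and has $n\asymp k\log(ep/k)$ rows in total. With it, a polynomial-time estimator recovers every signal of stable rank at least $\log n$ with the error guarantee of *labeled* compressed sensing, up to a constant factor. The guarantee holds simultaneously for all permutations and all noise matrices. A second design, with the same order of rows, amplifies noise by $O(n^{(1+\delta)/r})$ at every stable rank $r$, for any fixed $\delta>0$. For $p\ge r^2k$, we prove that no normalized sensing matrix with polynomially many rows improves the exponent $1/r$. Logarithmic stable rank is therefore necessary for bounded amplification. For a fixed signal and Gaussian noise, we also give conditions for exact recovery of the permutation. Our upper bounds use dependence between rows and do not cover fully i.i.d. designs.

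## 1. Introduction

Measurements often arrive without the labels that say where they came from. This happens in header-free communication, in sensor networks and in record linkage. A standard model is

$$\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W,$$

in which $\mathbf X\in\mathbb R^{n\times p}$ senses $m$ signals at once and an unknown permutation reorders the rows.

When the labels are known, one matrix with $O(k\log(ep/k))$ rows recovers all $k$-sparse signals in polynomial time, with error proportional to the noise (Candès et al., 2006). We ask when this theorem survives the loss of *all* labels, and how much stability is lost when it does not.

**Related Works.** Unnikrishnan et al. (2018) proved noiseless uniqueness from $2p$ generic measurements. The sparse problem was introduced by Emiya et al. (2014), and Peng et al. (2021) proved uniqueness from $2k$ measurements. These results carry no polynomial-time guarantee. The lattice algorithm of Hsu et al. (2017) handles every permutation, but it needs $n\ge p$ and essentially noiseless data.

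With one measurement vector and a Gaussian design, permutation recovery requires a signal-to-noise ratio (SNR) polynomial in $n$ (Pananjady et al., 2018; Zhang and Li, 2021; Lufkin et al., 2024). Even detection requires a growing SNR (Gong et al., 2026). Multiple measurement vectors reduce the requirement through the stable rank of $\mathbf B^\natural$ (Zhang et al., 2022). The efficient estimators of Slawski et al. (2020) and Zhang and Li (2020) need many rows to stay in place. The spectral method of Liu and Scaglione (2024) instead uses covariance information about the signals. For fully shuffled Gaussian designs with dense signals, Li (2025) gives low-degree evidence of computational hardness.

Our starting point is Zhang and Li (2023), who treat $m>1$ with $n\ll p$. For a fixed signal and Gaussian noise, their one-step estimator finds $\mathbf\Pi^\natural$ at constant SNR. It assumes $n\gg k\log n\log^2(mnp)$, stable rank $\gg k^2\log^{2+2\varepsilon}n$, and at most $c_0n$ moved rows. The last assumption is built into the method, because $\mathbf X^\top\mathbf Y$ draws its signal from the unmoved rows.

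Our **contributions** are as follows. Write $N=k\log(ep/k)$ and let $r$ be the stable rank of $\mathbf B^\natural$.

- **Bounded amplification at logarithmic stable rank.** We append a $\delta$ fraction of check rows to a Gaussian matrix, with $n\asymp N$ rows in total. For $r\ge\log n$, a polynomial-time estimator then attains the labeled error bound up to a constant depending on $\delta$. This holds uniformly over signals, permutations and noise, even if a small constant fraction of the rows is replaced arbitrarily.
- **The optimal exponent at every stable rank.** A second design amplifies noise by $O(N^{(1+\delta)/r})$. When $p\ge r^2k$, every normalized design and every estimator amplify it by $\Omega\big((N/\log^2(nN))^{1/r}\big)$.
- **Exact recovery of any permutation.** For a fixed signal with $r\ge\log n$ and Gaussian noise, a sufficiently large constant SNR suffices with either design.

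To our knowledge, these are the first polynomial-time guarantees with $n\ll p$ that are stable under noise and uniform over both signals and permutations.

Several ingredients have earlier sources. Variables on edges with local codes at vertices come from Tanner (1981). Alexeev et al. (2014) used expander-structured measurements and pruning for phase retrieval. Our graph is a union of small, mutually distinguishable expanders, as in the robustly self-ordered graphs of Goldreich and Wigderson (2022). The last step is $\ell_1$ regression with gross errors (Li, 2013; Karmalkar and Price, 2019). The main new step shows that no sparse signal of a given stable rank, *even one chosen after seeing $\mathbf X$*, nearly satisfies many false linear relations. Its column selection is an elementary relative of restricted invertibility (Bourgain and Tzafriri, 1987).

**Notations.** The stable rank is $\mathsf{srank}(\mathbf B)=\|\mathbf B\|_F^2/\|\mathbf B\|_{\rm op}^2$. We write $\mathsf d_H$ for the Hamming distance between permutations, $\operatorname{col}(\mathbf A)$ for the column space and $\mathbf A^\dagger$ for the pseudoinverse. For a graph $F$, $|F|$ is its number of vertices. Positive constants $c,C$ may change between occurrences. They are absolute in Section 3 and Appendix A, and depend only on $\delta$ elsewhere.

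**Organization.** Section 2 sets up the problem and Section 3 gives the lower bounds. Section 4 presents the designs, the estimator and the main theorems. Section 5 concludes. Complete proofs are in the appendices.

## 2. Problem Formulation

We allow gross errors as well as noise:

$$\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W+\mathbf E.\tag{1}$$

The matrix $\mathbf E$ has few nonzero rows, of any magnitude. We normalize sensing matrices by $\|\mathbf X\|_F^2\le2np$, the scale of a standard Gaussian matrix.

Fix $1\le k\le p$. Let $\mathsf{tail}_k(\beta)$ be the $\ell_1$ distance from $\beta$ to the $k$-sparse vectors. The size of the perturbation is

$$\Delta=\frac{\|\mathbf W\|_F}{\sqrt n}+\Big(\frac1k\sum_{\ell=1}^m\mathsf{tail}_k(\mathbf B^\natural_{:,\ell})^2\Big)^{1/2}.$$

An estimator has *amplification* $K$ on a class of signals if $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\le K\Delta$ for every signal in the class, every $\mathbf\Pi^\natural$ and every $\mathbf W$, with $\mathbf E=\mathbf 0$. Labeled compressed sensing achieves $K=O(1)$ with $n\asymp N$.

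By *Gaussian noise* we mean that $\mathbf W$ has i.i.d. $\mathsf N(0,\sigma^2)$ entries and $\mathbf E=\mathbf 0$. In that case we put $\mathsf{SNR}=\|\mathbf B^\natural\|_F^2/(m\sigma^2)$.

## 3. Information Theoretic Lower Bounds

Let $\mathcal B_r$ be the set of $p\times r$ matrices with orthonormal $k$-sparse columns. These have stable rank $r$. Throughout this section, $p\ge r^2k$, $N\ge C$, and $\mathbf X$ is any matrix with $\|\mathbf X\|_F^2\le2np$. Estimators may use unlimited computation.

### 3.1. The minimum sample number

Large stable rank does not remove the usual volume obstruction.

**Proposition 1.** *If an estimator has amplification $K$ on $\mathcal B_r$, even with $\mathbf\Pi^\natural$ known, then $n\log(1+9K)\ge cN$.*

### 3.2. The minimum SNR

The next bound concerns the signal alone, so it also applies to estimators that never try to find the permutation.

**Theorem 1.** *Let $\varepsilon_*=(\log^2(nN)/N)^{1/r}$ and fix any estimator.*

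*(i) There are $\mathbf B^\natural\in\mathcal B_r$, $\mathbf\Pi^\natural$ and $\mathbf W$ such that $\Delta\le C\varepsilon_*\|\mathbf B^\natural\|_F$ and $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\ge\|\mathbf B^\natural\|_F/3$. Hence the amplification on $\mathcal B_r$ is at least $c/\varepsilon_*$.*

*(ii) Under Gaussian noise with $\mathsf{SNR}\le c(N/n)\varepsilon_*^{-2}$, there are $\mathbf B^\natural\in\mathcal B_r$ and $\mathbf\Pi^\natural$ such that $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\ge\|\mathbf B^\natural\|_F/3$ with probability at least $1/2$.*

The reason is that an unordered point cloud in $\mathbb R^r$, viewed at resolution $\varepsilon$, is a histogram with roughly $\varepsilon^{-r}$ cells. That histogram has to carry the entropy of the signal.

**Remark 1.** Bounded amplification requires $n\gtrsim N$. It also requires $r\gtrsim\log N$, even if we allow $\exp(N^{1/3})$ rows.

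## 4. Estimator Design

Fix $\delta\in(0,1)$ and put

$$\theta=\delta/12,\qquad t=\lceil9/\theta\rceil,\qquad Q=2^{36}.$$

Let $n$ be a sufficiently large multiple of $2t$. Put $M=n/t$ and $L=2\lceil\log M\rceil$.

**The graph.** In a *port graph*, each vertex has a color in $[Q]$ and three numbered ports, and the edges form a perfect matching of the ports. An *embedding* of a subgraph into a port graph is an injective map of vertices that preserves colors, edges and port numbers. A graph is an *$\eta$-expander* if at least $\eta|S|$ edges leave each set $S$ of at most half its vertices.

We fix a simple port graph $\Gamma$ on $M$ vertices, with coloring $\chi$, that has two properties.

- **(G1)** Every component is a $\frac1{10}$-expander with between $L$ and $2L$ vertices.
- **(G2)** If $F\subseteq\Gamma$ is connected and $|F|\ge L/3$, the only embedding of $F$ into $\Gamma$ is the inclusion.

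**The sensing matrices.** Each vertex holds $D$ row vectors in $\mathbb R^p$. For every edge, draw a standard Gaussian vector $g$, and place $g$ at one of its ports and $-g$ at the other. Every vertex also draws $D-3$ private standard Gaussian vectors. All draws are independent.

The draws form a standard Gaussian matrix $\mathbf G\in\mathbb R^{n_0\times p}$, where $n_0=(D-\frac32)M$. Let $\mathbf G_v\in\mathbb R^{D\times p}$ list the vectors held by $v$, with the ports first. The sensing matrix $\mathbf X$ stacks the $M$ blocks

$$\mathbf X_v=\mathbf A_{\chi(v)}\mathbf G_v.$$

Here $\mathbf A_1,\dots,\mathbf A_Q\in\mathbb R^{t\times D}$ are fixed matrices with unit rows. We use two choices, each with an associated exponent $\alpha$.

- **Design I** ($D=t-1$, $\alpha=2t$). The matrix $\mathbf A_a$ is $\mathbf I_{t-1}$ followed by one row $h_a$. Each $h_a$ is a unit vector with distinct positive entries, and no two are rearrangements of each other. Thus $\mathbf X$ consists of the rows of $\mathbf G$ and $5M/2\le\delta n$ check rows, each a combination of fewer than $t$ rows of $\mathbf G$.
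- **Design II** ($D=3$, $\alpha=1+\delta$). We require two properties.
  - **(A1)** Each $\mathbf A_a$ has no zero entry, and any three of its rows are linearly independent.
  - **(A2)** For a permutation matrix $\mathbf P$, the equality $\operatorname{col}(\mathbf P\mathbf A_a)=\operatorname{col}(\mathbf A_b)$ forces $a=b$ and $\mathbf P=\mathbf I$.

Lemma 1 constructs these objects. In both designs every row of $\mathbf X$ has law $\mathsf N(0,\mathbf I_p)$. By Gaussian concentration, $\|\mathbf X\|_F^2\le2np$ with probability at least $1-e^{-cn}$.

**The estimator.** We use one rule three times. Each candidate has a score and occupies a set of objects. *Greedy selection* scans the candidates in increasing order of score, with ties broken arbitrarily. It keeps a candidate if it is disjoint from all those already kept.

> **Algorithm 1.** *Input:* $\mathbf Y$, $k$ and the design.
>
> 1. **Group.** A candidate is a color $a$ and an ordered $t$-tuple $I$ of distinct rows of $\mathbf Y$. Its score is $\|(\mathbf I-\mathbf A_a\mathbf A_a^\dagger)\mathbf Y_I\|_F$. Greedy selection partitions the rows into $M$ colored blocks. Give each block three ports, carrying the first three rows of $\mathbf A_a^\dagger\mathbf Y_I$.
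> 2. **Link.** A candidate is a pair of distinct ports. Its score is the norm of the sum of their vectors. Greedy selection produces a port graph $\widehat\Gamma$ on the blocks.
> 3. **Name.** A candidate is a $\frac1{20}$-expander $F\subseteq\Gamma$ with $|F|\ge4L/5$, together with an embedding $\varphi$ of $F$ into $\widehat\Gamma$. It occupies the blocks in its image and has score $-|F|$. For each candidate kept by greedy selection, give the block $\varphi(v)$ the name $v$. If exactly one block is named $v$, match its rows, in order, to the rows of $\mathbf X_v$. Complete this matching arbitrarily to a permutation $\widehat{\mathbf\Pi}$.
> 4. **Regress.** For each $v$, compute $\mathbf A_{\chi(v)}^\dagger(\widehat{\mathbf\Pi}^\top\mathbf Y)_v$, which estimates $\mathbf G_v\mathbf B^\natural$. Collect one estimate of each row of $\mathbf G\mathbf B^\natural$ into a matrix $\mathbf Z$, using the port that holds $+g$ for each edge. Output $\widehat{\mathbf\Pi}$ and
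> $$\widehat{\mathbf B}_{:,\ell}\in\operatorname*{argmin}_{\beta}\ \|\mathbf Z_{:,\ell}-\mathbf G\beta\|_1+\lambda\|\beta\|_1,\qquad\lambda=\frac{n_0}{8\sqrt k}.\tag{2}$$

The algorithm needs neither the noise level nor the stable rank.

An embedding of a connected graph is determined by the image of one vertex. Step 3 therefore has at most $M^28^L=n^{O(1)}$ candidates, and each expansion check takes $2^{O(L)}$ steps. In total, the algorithm uses $O(n^{O(1/\delta)}m)$ arithmetic operations and solves $m$ linear programs with $O(n+p)$ variables and constraints.

**Design intuition.** A linear dependence among rows of $\mathbf X$ persists in $\mathbf X\mathbf B^\natural$, whatever the signal is. Short dependencies can be found by enumeration, and their pattern spells out the labels. It would not suffice to reserve a few directions for labeling, because a sparse signal can be orthogonal to all of them. We therefore spread the labeling over all rows and make it tolerate a constant fraction of errors.

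### 4.1. Main results

All statements apply to either design, with its value of $\alpha$. We write $r=\mathsf{srank}(\mathbf B^\natural)$.

#### 4.1.1. Results in recovering $\mathbf\Pi^\natural$

**Theorem 2.** *Let $n\ge CN$ be a multiple of $2t$. With probability at least $1-Ce^{-cn}$ over $\mathbf G$, the following holds simultaneously for all $m$, all $\mathbf B^\natural\ne\mathbf 0$, all $\mathbf\Pi^\natural$, all $\mathbf W$, and all $\mathbf E$ with at most $cn$ nonzero rows. If*

$$\Delta\le c\,n^{-\alpha/r}\|\mathbf B^\natural\|_F,\tag{3}$$

*then $\mathsf d_H(\widehat{\mathbf\Pi},\mathbf\Pi^\natural)\le\delta n$.*

Exact recovery is impossible in this generality, since $\mathbf E$ can exchange two rows. It does hold for a fixed signal under Gaussian noise.

**Theorem 3.** *Let $n\ge C$ be a multiple of $2t$, and let $\mathbf B^\natural\ne\mathbf 0$ be fixed before $\mathbf G$ is drawn. Under Gaussian noise with $\mathsf{SNR}\ge Cn^{4\alpha/r}$, and for any $\mathbf\Pi^\natural$, we have $\widehat{\mathbf\Pi}=\mathbf\Pi^\natural$ with probability at least $1-Cn^{-\delta/2}$.*

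Theorem 3 needs no sparsity. For $r\ge\log n$, its SNR requirement is a constant. We do not claim that its exponent is optimal among all designs.

#### 4.1.2. Results in recovering $\mathbf B^\natural$

The next theorem is our main result.

**Theorem 4.** *Let $n\ge CN$ be a multiple of $2t$. With probability at least $1-Ce^{-cn}$ over $\mathbf G$, simultaneously for all $m$, all $\mathbf B^\natural\ne\mathbf 0$, all $\mathbf\Pi^\natural$, all $\mathbf W$, and all $\mathbf E$ with at most $cn$ nonzero rows,*

$$\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\le C\,n^{\alpha/r}\,\Delta.\tag{4}$$

*Whenever (3) holds, the bound improves to $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\le C\Delta$.*

**Corollary 1.** *On the event of Theorem 4, the following hold.*

*(i) Every signal with $r\ge\log n$ satisfies $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\le C\Delta$, at every noise level.*

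*(ii) Suppose the columns are $k$-sparse and the noise is Gaussian with $\mathsf{SNR}\ge Cn^{2\alpha/r}$. Then $\|\widehat{\mathbf B}-\mathbf B^\natural\|_F\le C\sigma\sqrt m$ with probability at least $1-e^{-nm/2}$.*

Part (i) follows from $n^{\alpha/r}\le e^\alpha$. Part (ii) follows from the Gaussian bound $\|\mathbf W\|_F\le2\sigma\sqrt{nm}$.

**Discussion.** Take $n\asymp N$ and $p\ge r^2k$. By Theorem 1 and Design II, the best amplification $K^*$ on $\mathcal B_r$, over all normalized designs and all estimators, satisfies

$$c\,\Big(\frac{N}{\log^2N}\Big)^{1/r}\le K^*\le C\,N^{(1+\delta)/r}.$$

The upper bound is attained in polynomial time. In the same sense, Theorem 1(ii) and Corollary 1(ii) identify $2/r$ as the SNR exponent for signal recovery. Corollary 1(i) meets both requirements of Remark 1 up to constants.

*Table 1. Comparison at constant SNR. The last column combines Theorem 3 and Corollary 1.*

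| | Zhang and Li (2023), Theorem 3 | Design I |
|---|---|---|
| Sensing matrix | i.i.d. Gaussian | i.i.d. Gaussian and at most $\delta n$ check rows |
| Sample number | $\gg k\log n\log^2(mnp)$ | $\gtrsim k\log(ep/k)$ |
| Stable rank | $\gg k^2\log^{2+2\varepsilon}n$ | $\ge\log n$ |
| Moved rows | at most $c_0n$ | unrestricted |
| Exact permutation | fixed signal, Gaussian noise | fixed signal, Gaussian noise |
| Signal recovery | fixed sparse signal, Gaussian noise | uniform over signals and noise |

### 4.2. Proof outline

**Stage I.** Every incorrect candidate in Steps 1 and 2 tests a nontrivial linear relation on $\mathbf G\mathbf B^\natural$. Suppose that many of these relations nearly hold. We then extract about $r$ well-separated sparse vectors on which they nearly hold together, and exclude this by a union bound. The extraction removes all dependence on $m$. In Design II, a relation joining $q$ separate places in $\Gamma$ has rank about $q-1$ or more, and it costs $M^{q-1}$ in the union bound. This balance gives the exponent $1/r$.

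**Stage II.** Greedy selection loses only a bounded number of correct candidates for each incorrect one it keeps. Hence $\widehat\Gamma$ agrees with $\Gamma$ outside a small fraction of the edges.

**Stage III.** Expansion and (G2) bound the number of wrong labels by a constant multiple of the number of wrong edges. The regression (2) treats the remaining wrong labels as gross errors.

## 5. Conclusion

For designed sensing matrices, the stable rank determines what losing the labels costs. With $n\asymp k\log(ep/k)$ and $p\ge r^2k$, the optimal amplification exponent is $1/r$, and polynomial-time estimators come arbitrarily close to it. At logarithmic stable rank, a small fraction of check rows makes the cost a constant.

Our constants and the degree of the running time are large, and we report no experiments. We leave open whether the slack $\delta$ can be removed, and whether comparable efficient guarantees exist with no check rows.

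## A. Proofs of Proposition 1 and Theorem 1

**A family of signals.** Let $P=\lfloor p/(rk)\rfloor$. Choose $rk$ disjoint sections of $P$ coordinates, and give $k$ sections to each column. In each section, select one coordinate and put $\pm k^{-1/2}$ there. This defines a family $\mathcal F\subseteq\mathcal B_r$ of size $e^H$, where

$$H=rk\log(2P)\ge rN/4.$$

The inequality uses $2P\ge\max\{2,\sqrt{p/k}\}$.

For $\mathbf B$ uniform on $\mathcal F$, we have $\mathbb E\|\mathbf X\mathbf B\|_F^2\le\|\mathbf X\|_F^2/(Pk)\le4nr$. Hence the subfamily $\mathcal F_0$ on which $\|\mathbf X\mathbf B\|_F^2\le8nr$ contains at least half of $\mathcal F$.

Two members at distance less than $\sqrt{r/2}$ agree in more than $3rk/4$ sections. By the Chernoff bound, the fraction of $\mathcal F$ this close to a given member is at most

$$\exp\Big[-rk\,\mathrm{KL}\Big(\tfrac34\,\Big\|\,\tfrac1{2P}\Big)\Big]\le e^{-H/8}.$$

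For $P=1$, the last step is a direct calculation. For $P\ge2$, it follows from $\mathrm{KL}\ge\frac34\log(2P)-\log2$. Therefore any subfamily of relative size $x$ contains at least $xe^{H/8}$ members at pairwise distance at least $\sqrt{r/2}$. We call such members *separated*.

**Proof of Proposition 1.** Take at least $\frac12e^{H/8}$ separated members of $\mathcal F_0$. Applying the estimator at the midpoint of two images $\mathbf X\mathbf B$ and $\mathbf X\mathbf B'$ shows that these images are at least $2\sqrt{nr}/(3K)$ apart. All images lie in the ball of radius $\sqrt{8nr}$ in $\mathbb R^{nr}$. Comparing volumes gives $\frac12e^{H/8}\le(1+9K)^{nr}$, which proves the claim. ∎

**Proof of Theorem 1.** Put $\varepsilon=C_1\varepsilon_*$ for a large constant $C_1$. For each $\mathbf B\in\mathcal F_0$, we round the rows of $\mathbf X\mathbf B$.

Suppose first that $\varepsilon\le1$. Round rows of norm below $\varepsilon\sqrt r$ to zero. The other rows lie in $J\le1+\log_2(\sqrt{8n}/\varepsilon)$ dyadic shells. A shell with radii $x$ and $2x$ has an $\varepsilon x$-net of size at most $(5/\varepsilon)^r$, and we round to these nets. The total squared error is at most $9\varepsilon^2nr$. Since $\varepsilon\ge1/N$, the logarithm of the number of possible *multisets* of rounded rows is at most

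$$J(5/\varepsilon)^r\log(n+1)\le CN(5/C_1)^r\le H/16.$$

If $\varepsilon>1$, round every row to zero. The same two bounds then hold.

Some multiset is thus shared by at least a fraction $\frac12e^{-H/16}$ of $\mathcal F$. List it as a matrix $\mathbf Y_0$. We obtain at least $\frac12e^{H/16}$ separated signals $\mathbf B$, each with a permutation $\mathbf\Pi_{\mathbf B}$ such that

$$\|\mathbf\Pi_{\mathbf B}\mathbf X\mathbf B-\mathbf Y_0\|_F\le3\varepsilon\sqrt{nr}.$$

For (i), two of these signals both produce $\mathbf Y_0$ with $\Delta\le3\varepsilon\sqrt r$. The estimate is more than $\sqrt r/3$ away from one of them.

For (ii), draw one of these signals uniformly and use its permutation. The mutual information between the signal and $\mathbf Y$ is at most the largest divergence from the Gaussian law centered at $\mathbf Y_0$. This is at most

$$\frac{9\varepsilon^2nr}{2\sigma^2}\le5cC_1^2\,rN.$$

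The logarithm of the number of signals is at least $rN/64-\log2$. For small $c$, Fano's inequality shows that any test errs with probability at least $1/2$. An estimate within $\sqrt r/3$ of the signal would identify it, so (ii) follows. ∎

## B. Proofs of Theorems 2 and 4

### B.1. Notations

We index each row of $\mathbf Y$ by the row of $\mathbf X$ that produced it. The analysis allows arbitrary tie-breaking, so this loses no generality.

Write $\mathbf X=\mathbf T\mathbf G$, where $\mathbf T$ is deterministic and $\|\mathbf T\|_{\rm op}\le\sqrt{2t}$. Put

$$s=\min\{2k,p\},\qquad\kappa=\max\{1,\max_a\|\mathbf A_a^\dagger\|_{\rm op}\}.$$

Let $\mu=t$ in Design I and $\mu=1/(1-\theta)$ in Design II. In both cases,

$$\frac{\mu}{(1-\theta)(1-4\theta)}\le\alpha,\qquad\alpha-\mu\ge\frac\delta2.\tag{5}$$

The *true block* of $v$ is the Step 1 candidate with color $\chi(v)$ and the rows of $v$ in their correct order. All other Step 1 candidates are *false*. An edge of $\Gamma$ is *retained* if Step 1 keeps the true blocks of both its ends and Step 2 links the corresponding ports.

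We define two kinds of *relations*. Each is a matrix $\mathbf R$ with $n_0$ columns, together with a set of vertices called its *base*.

- A false candidate $(a,I)$ gives $\mathbf R=(\mathbf I-\mathbf A_a\mathbf A_a^\dagger)\mathbf T_I$. Its base consists of the vertices that own a row in $I$.
- Two distinct ports of $\Gamma$ that do not form an edge give the row vector $\mathbf R$ for which $\mathbf R\mathbf G$ is the sum of their vectors. Its base consists of the vertices of these ports.

The *order* $q\in[t]$ of a relation is the number of components of the subgraph induced by its base. A family of relations is *thin* if each vertex lies in at most $t$ of the bases. Relations coming from disjoint candidates in one step form a thin family.

Finally, for an integer $\nu\ge1$, a nonzero matrix $\mathbf B$ is *$\nu$-spread* if

$$\|(\mathbf I-\mathbf P)\mathbf B\|_F^2\ge2\theta\|\mathbf B\|_F^2$$

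for every orthogonal projection $\mathbf P$ of rank less than $\nu$.

### B.2. Main argument

We choose constants in this order: a small $\gamma$ depending on $\delta$, then the constants $c_\gamma,C_\gamma$ of Lemma 3, and last the constants of the theorems. Below, $C_t$ denotes constants that depend only on $t$. We work on the events of Lemmas 3 and 6, which depend only on $\mathbf G$.

**Stage I: false relations are rare.** Let $\mathbf B$ keep the $s$ largest entries, in modulus, of each column of $\mathbf B^\natural$. The discarded part $u$ of a column $\beta$ satisfies $\|u\|_1\le\mathsf{tail}_k(\beta)$ and $\|u\|_\infty\le\mathsf{tail}_k(\beta)/k$. Hence $\|u\|_2\le\mathsf{tail}_k(\beta)/\sqrt k$. Lemma 6 now gives

$$\mathbf Y=\mathbf X\mathbf B+\mathbf W'+\mathbf E,\qquad\|\mathbf W'\|_F\le C\sqrt n\,\Delta,\qquad\|\mathbf B-\mathbf B^\natural\|_F\le\Delta.\tag{6}$$

Assume (3) with $c\le\sqrt\theta/2$, and put $\nu=\lfloor(1-4\theta)r\rfloor+1$. A projection $\mathbf P$ of rank less than $\nu$ satisfies

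$$\|\mathbf P\mathbf B^\natural\|_F^2\le(\nu-1)\|\mathbf B^\natural\|_{\rm op}^2\le(1-4\theta)\|\mathbf B^\natural\|_F^2.$$

It follows that $\|(\mathbf I-\mathbf P)\mathbf B\|_F\ge\frac32\sqrt\theta\,\|\mathbf B^\natural\|_F$. Since $\|\mathbf B\|_F\le\|\mathbf B^\natural\|_F$, the matrix $\mathbf B$ is $\nu$-spread.

Put $\tau=\varepsilon_\nu\|\mathbf B\|_F$, with $\varepsilon_\nu$ from Lemma 3. That lemma gives:

$$\text{every thin family of relations with }\|\mathbf R\mathbf G\mathbf B\|_F\le\tau\text{ has fewer than }\gamma M\text{ members.}\tag{7}$$

By (5), $\tau\ge\frac12c_\gamma n^{-\alpha/r}\|\mathbf B^\natural\|_F$. So (3) gives $\Delta/\tau\le2c/c_\gamma$.

**Stage II: most edges are retained.** Put $\omega=\tau/(4\kappa\sqrt t)$. Call $v$ *noisy* if $\mathbf E_v\ne\mathbf 0$ or $\|\mathbf W'_v\|_F>\omega$. By (6), the number of noisy vertices is at most $cn+Cn\Delta^2/\tau^2$. This is at most $\gamma M$ when $c$ is small.

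Consider the false candidates of score at most $\tau/2$ that Step 1 keeps. At most $t\gamma M$ of them use a row of a noisy vertex. Each of the others satisfies

$$\|\mathbf R\mathbf G\mathbf B\|_F\le\tau/2+\sqrt t\,\omega\le\tau,$$

so (7) bounds their number by $\gamma M$.

The true block of a vertex that is not noisy has score at most $\omega\le\tau/2$. It is discarded only if it meets one of the false candidates just counted, and each of those meets at most $t$ true blocks. Call a vertex *good* if it is not noisy and its true block is kept. We have shown that all but $C_t\gamma M$ vertices are good.

At a good vertex, each port vector differs from the corresponding row of $\mathbf G_v\mathbf B$ by at most $\kappa\omega\le\tau/4$. An edge between good vertices therefore has score at most $\tau/2$ in Step 2. It is discarded only if it meets another kept pair of score at most $\tau/2$. There are two kinds of such pairs.

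- The pair uses a block that is not the true block of a good vertex. There are at most $3C_t\gamma M$ such pairs.
- The pair joins ports of good vertices and is not an edge. Then its relation satisfies $\|\mathbf R\mathbf G\mathbf B\|_F\le\tau$, so there are at most $\gamma M$ such pairs by (7).

Each pair meets at most two edges. Enlarging $C_t$, we conclude that all but $C_t\gamma M$ edges are retained.

**Stage III: labels and signal.** Choose $\gamma$ so that $25000\,C_t\gamma\le\delta/400$. By Lemma 4, all but $\delta M/400$ vertices receive their correct rows. This proves Theorem 2.

We may also assume $cn\le M/400$. Then at most $M/200$ vertices receive a wrong row or a row affected by $\mathbf E$. These vertices supply at most $DM/200\le n_0/100$ rows of $\mathbf Z$. On the remaining rows, $\mathbf Z-\mathbf G\mathbf B$ has Frobenius norm at most $\kappa\|\mathbf W'\|_F$. Applying Lemma 5 to each column gives

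$$\|\widehat{\mathbf B}-\mathbf B\|_F\le14\kappa\|\mathbf W'\|_F/\sqrt{n_0}\le C\Delta.$$

Together with (6), this proves Theorem 4 when (3) holds.

Now suppose that (3) fails. The decomposition (6) remains valid. Whatever $\widehat{\mathbf\Pi}$ is, $\mathbf Z$ is the image of $\mathbf Y$ under a linear map of norm at most $\kappa$. The image of $\mathbf E$ has at most $n_0/100$ nonzero rows. Lemma 5, applied with the zero signal, gives

$$\|\widehat{\mathbf B}\|_F\le14\kappa\|\mathbf X\mathbf B+\mathbf W'\|_F/\sqrt{n_0}\le C(\|\mathbf B^\natural\|_F+\Delta).$$

Since $\|\mathbf B^\natural\|_F<c^{-1}n^{\alpha/r}\Delta$, the bound (4) follows. ∎

### B.3. Supporting Lemmas

**Lemma 1.** *For all large even $M$, a graph satisfying (G1) and (G2) can be constructed in expected polynomial time. Matrices with unit rows satisfying (A1) and (A2) exist.*

*Proof.* Split $M$ into even parts of size between $L$ and $2L$. A uniformly random simple cubic graph is a $\frac1{10}$-expander with probability tending to one (Bollobás, 1988). Choose such an expander on each part. Number the ports arbitrarily, and color the vertices independently and uniformly.

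There are at most $M8^L$ connected subgraphs $F$ with an edge. Each has at most $M$ injective maps $\varphi$ into $\Gamma$ that preserve edges and ports. If such a map fixes one vertex, it fixes all of them. Otherwise the arrows $v\mapsto\varphi(v)$ form disjoint paths and cycles of length at least two. Then $\varphi$ preserves colors with probability at most $Q^{-|F|/2}$. Since $M^2\le e^L$, property (G2) fails with probability at most

$$M^28^LQ^{-L/6}\le(8e/64)^L<\tfrac12.$$

Both properties can be checked in time $2^{O(L)}M^{O(1)}$, so we resample until they hold.

For the matrices, draw all rows independently and uniformly from the unit sphere of $\mathbb R^3$. Property (A1) holds almost surely. Fix $(a,b,\mathbf P)$ with $a\ne b$ or $\mathbf P\ne\mathbf I$. Equality of the column spaces forces all $4\times4$ minors of $[\mathbf P\mathbf A_a\ \ \mathbf A_b]$ to vanish. These minors are analytic on a connected manifold, so it suffices to find one configuration where they do not all vanish.

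Take rank-three matrices whose only parallel rows are one pair of rows in $\mathbf A_b$. If $a=b$, choose a pair that $\mathbf P$ does not preserve. A column space determines which rows are parallel, so the two column spaces differ. Hence some $4\times4$ minor is nonzero. ∎

**Lemma 2.** *There are at most $CM^q$ relations of order $q$. Each has rank at least*

$$\rho(q)=\max\{1,\lceil(q-1)/\mu\rceil\},$$

*and its nonzero singular values are at least $c$.*

*Proof.* Choose one vertex in each component of the base. Since $\Gamma$ is cubic and the base has at most $t$ vertices, only boundedly many choices remain. This gives the count. Up to zero columns and column order, the matrices $\mathbf R$ belong to a finite list that depends only on $\delta$. This gives the bound on singular values.

A relation from two ports has rank one and order at most two, as required. It remains to bound the rank for a false candidate $(a,I)$.

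*Design I.* Here $\rho(q)=1$, so we must show that $\mathbf R\ne\mathbf 0$. Call the last row of each block its *parity row*, and call the other rows *plain*. If $\mathbf R=\mathbf 0$, then $(h_a,-1)\mathbf T_I=\mathbf 0$. The coefficients of this dependence are nonzero and have distinct moduli.

Each Gaussian draw appears in at most two plain rows, with coefficients $\pm1$. Plain rows alone therefore cannot cancel, and $I$ contains the parity row of some vertex $v$. To cancel the private draws of $v$, the tuple $I$ must contain all $t-4$ private rows of $v$. Three positions remain, which is too few for another parity row and its private rows. So these positions hold one plain copy of each edge vector at $v$.

It follows that $(h_a,-1)$ is a multiple of a signed rearrangement of $(h_{\chi(v)},-1)$. A sign changes exactly where the copy belongs to a neighbor of $v$. Both vectors have largest modulus one, so the multiple is $\pm1$. Comparing moduli shows that $a=\chi(v)$ and that the order is correct. The last entry shows that the multiple is $+1$, and so no sign changes. Thus $(a,I)$ is the true block of $v$, a contradiction.

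*Design II.* By (A1), a nonzero vector in $\operatorname{col}(\mathbf A_a)$ has at most two zero entries. Different components of the base share no incident edge. Hence $\mathbf T_I$ has nonzero columns $w_1,\dots,w_q$, where $w_i$ is supported on the positions owned by the $i$th component.

If $q\le t/3$, some component owns at least three positions. The span of the other $q-1$ vectors vanishes there, so it meets $\operatorname{col}(\mathbf A_a)$ only at zero. Thus $\operatorname{rank}\mathbf R\ge q-1$. If $q>t/3\ge3/\theta$, then $\operatorname{rank}\mathbf R\ge q-3\ge(1-\theta)q$.

Finally, suppose that $\mathbf R=\mathbf 0$, so that every column of $\mathbf T_I$ lies in $\operatorname{col}(\mathbf A_a)$. If the base is a single vertex, (A2) shows that the candidate is its true block, a contradiction. Otherwise some base vertex $u$ owns $t_u\le t/2$ positions. One of its three neighbors owns at most $(t-t_u)/3$ positions. The column of the edge joining them is nonzero by (A1), and it has at most $2t/3$ nonzero entries. It therefore has at least three zeros, again a contradiction. ∎

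For each relation of order $q$, fix a matrix $\overline{\mathbf R}$ whose rows are $\rho(q)$ leading right singular vectors of $\mathbf R$. These rows are orthonormal and supported on the draws held by the base. By Lemma 2,

$$\|\overline{\mathbf R}z\|_2\le C\|\mathbf Rz\|_2\quad\text{for all }z.\tag{8}$$

**Lemma 3.** *For each $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$, depending only on $\gamma$ and $\delta$, with the following property. Let $M\ge C_\gamma N$ and*

$$\varepsilon_\nu=c_\gamma M^{-\mu/((1-\theta)\nu)}.$$

*With probability at least $1-C_\gamma e^{-c_\gamma M}$, the following holds for all $\nu\ge1$ and all $\nu$-spread matrices $\mathbf B$ with any number of $s$-sparse columns. Every thin family of relations satisfying $\|\mathbf R\mathbf G\mathbf B\|_F\le\varepsilon_\nu\|\mathbf B\|_F$ has fewer than $\gamma M$ members.*

*Proof.* In this proof, $C$ may depend on $\gamma$ but not on $c_\gamma$. We work on the event of Lemma 6, so $\|\mathbf Gu\|_2\le2\sqrt{n_0}\|u\|_2$ for all $s$-sparse $u$. Suppose that the conclusion fails for some $\nu$ and $\mathbf B$. Write $\varepsilon=\varepsilon_\nu$, and take $c_\gamma\le\sqrt\theta/2$.

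*Step 1: relations with disjoint supports.* Two relations can share a draw only if their bases meet or are adjacent. In a thin family, each relation therefore shares draws with at most $4t^2$ members, itself included. There are at most $t$ possible orders. So the family contains

$$b=\lceil\gamma M/(4t^3)\rceil$$

relations with disjoint supports and a common order $q$. Put $\rho=\rho(q)$, and stack their matrices $\overline{\mathbf R}$ into a matrix $\mathbf\Phi$. It has $b\rho$ orthonormal rows. By (8),

$$\|\mathbf\Phi\mathbf G\mathbf B\|_F^2\le C_0b\varepsilon^2\|\mathbf B\|_F^2$$

for a constant $C_0$.

*Step 2: a witness with $\nu$ columns.* Call a nonzero column $\beta$ of $\mathbf B$ *quiet* if $\|\mathbf\Phi\mathbf G\beta\|_2^2\le C_0b\varepsilon^2\|\beta\|_2^2/\theta$. The columns that are not quiet have total squared norm at most $\theta\|\mathbf B\|_F^2$.

Fix an $\varepsilon$-net of the unit sphere in each $s$-dimensional coordinate subspace, and let $\mathcal N$ be their union. Choose $C_\gamma$ so that $2N\le\theta b$. Then we can take

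$$|\mathcal N|\le\binom ps(3/\varepsilon)^s\le(3e/\varepsilon)^{2N}\le(3e/\varepsilon)^{\theta b\rho}.$$

We choose $u_1,\dots,u_\nu\in\mathcal N$ in turn. Let $\mathbf P_j$ project onto the span of $u_1,\dots,u_{j-1}$. Since $\mathbf B$ is $\nu$-spread,

$$\sum_{\beta\text{ quiet}}\|(\mathbf I-\mathbf P_j)\beta\|_2^2\ge\theta\|\mathbf B\|_F^2.$$

So some quiet column satisfies $\|(\mathbf I-\mathbf P_j)\beta\|_2\ge\sqrt\theta\,\|\beta\|_2$. Let $u_j$ be a net point within $\varepsilon$ of $\beta/\|\beta\|_2$, in the same coordinate subspace. Since $n_0\le Cb$, we obtain

$$\|(\mathbf I-\mathbf P_j)u_j\|_2\ge\frac{\sqrt\theta}2,\qquad\|\mathbf\Phi\mathbf Gu_j\|_2\le C\varepsilon\sqrt{b\rho}\qquad(1\le j\le\nu).\tag{9}$$

Each $\mathbf P_j$ is defined by the rounded vectors, so the rounding errors do not accumulate.

*Step 3: the union bound.* Fix a deterministic $\mathbf\Phi$ and a sequence in $\mathcal N$ that satisfies the first condition in (9). Given $\mathbf Gu_1,\dots,\mathbf Gu_{j-1}$, the vector $\mathbf\Phi\mathbf Gu_j$ is Gaussian in $\mathbb R^{b\rho}$ with covariance at least $(\theta/4)\mathbf I$. Multiplying its maximal density by the volume of the ball bounds the probability of the second condition by $(C\varepsilon)^{b\rho}$. All $\nu$ conditions therefore hold with probability at most $(C\varepsilon)^{b\rho\nu}$.

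The order of the relations within $\mathbf\Phi$ is irrelevant. By Lemma 2, the number of choices of $\mathbf\Phi$ is at most

$$\frac{(CM^q)^b}{b!}\le(CM^{q-1})^b\le(CM^\mu)^{b\rho}.$$

For given $q$ and $\nu$, a witness (9) thus exists with probability at most

$$\Big[CM^\mu\,(C\varepsilon^{1-\theta})^\nu\Big]^{b\rho}=\Big[C\,(Cc_\gamma^{1-\theta})^\nu\Big]^{b\rho}\le e^{-\nu b},$$

provided that $c_\gamma$ is small. Summing over $q\le t$ and $\nu\ge1$ completes the proof. ∎

**Lemma 4.** *If all but $f$ edges of $\Gamma$ are retained, then Step 3 gives all but $25000f$ vertices their correct rows in the correct order.*

*Proof.* Identify each kept true block with its vertex. Call an edge of $\widehat\Gamma$ *spurious* if it is not a retained edge. The two graphs have equally many edges, so at most $f$ edges are spurious. Call a block *misnamed* if it is named $v$ but is not the true block of $v$.

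*Few blocks are misnamed.* Let $(F,\varphi)$ be kept in Step 3. Suppose that $f_F$ edges of $F$ map to spurious edges, and delete them. On a remaining component with more than $|F|/2\ge2L/5$ vertices, $\varphi$ is an embedding into $\Gamma$. By (G2), it names all these blocks correctly.

Every other component $S$ has at least $|S|/20$ deleted edges leaving it. Each edge is counted at most twice, so these components contain at most $40f_F$ vertices in total. Kept candidates have disjoint images. Hence at most $40f$ blocks are misnamed.

*Few blocks are unnamed.* For each component $\Gamma_i$ of $\Gamma$, let $f_i$ count the edges that are not retained or that touch a misnamed true block. Then $\sum_if_i\le121f$.

Suppose that $f_i<L/100$. Lemma 7 gives a $\frac1{20}$-expander $F_i\subseteq\Gamma_i$ that avoids these edges and satisfies

$$|F_i|\ge|\Gamma_i|-20f_i\ge4L/5.$$

Its inclusion in $\widehat\Gamma$ is a candidate, and none of its blocks is misnamed. Either this candidate is kept, or it meets a kept candidate $(F,\varphi)$ with $|F|\ge|F_i|$. In the second case, a shared block is named correctly, so the connected graph $F$ lies in $\Gamma_i$.

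Thus the kept candidates with $F\subseteq\Gamma_i$ name at least $|\Gamma_i|-200f_i$ blocks. This bound also holds when $f_i\ge L/100$, because $|\Gamma_i|\le2L$. Summing over $i$ shows that at most $24200f$ blocks are unnamed.

Finally, each misnamed block duplicates at most one correct name. So at most $24200f+80f$ vertices fail. ∎

**Lemma 5.** *Assume the event of Lemma 6. Let $z=\mathbf G\beta+w+e$, where $\beta$ is $s$-sparse and $e$ has at most $n_0/100$ nonzero entries. Then every minimizer $\widehat\beta$ of (2) with data $z$ satisfies $\|\widehat\beta-\beta\|_2\le14\|w\|_2/\sqrt{n_0}$.*

*Proof.* Put $u=\widehat\beta-\beta$, and let $\mathcal O$ be the support of $e$. Optimality and the triangle inequality give

$$\|\mathbf Gu\|_1-2\|(\mathbf Gu)_{\mathcal O}\|_1-2\|w\|_1\le\lambda\big(2\sqrt s\,\|u\|_2-\|u\|_1\big).$$

By the Cauchy–Schwarz inequality, $\|(\mathbf Gu)_{\mathcal O}\|_1\le\sqrt{n_0}\,\|\mathbf Gu\|_2/10$. Lemma 6 then yields

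$$\|\mathbf Gu\|_1-2\|(\mathbf Gu)_{\mathcal O}\|_1\ge\tfrac12n_0\|u\|_2-\lambda\|u\|_1.$$

Combining the two displays and using $s\le2k$, we get

$$\Big(\frac12-\frac{\sqrt2}4\Big)n_0\|u\|_2\le2\sqrt{n_0}\,\|w\|_2.\qquad∎$$

## C. Proof of Theorem 3

Let $\lambda_j$ be the squared singular values of $\mathbf B^\natural$ divided by $\|\mathbf B^\natural\|_F^2$. They sum to one, and each is at most $1/r$. Fix a relation of order $q$ and put $\rho=\rho(q)$. The variable

$$U=\|\overline{\mathbf R}\mathbf G\mathbf B^\natural\|_F^2/\|\mathbf B^\natural\|_F^2$$

is a sum of independent $\chi^2_\rho$ variables with weights $\lambda_j$. For $y>0$, concavity of the logarithm gives

$$\mathbb Ee^{-yU}=\prod_j(1+2y\lambda_j)^{-\rho/2}\le(1+2y/r)^{-\rho r/2}.$$

Markov's inequality with $y=\rho r/(2x)$ then gives $\mathbb P(U\le x)\le(ex)^{\rho r/2}$.

Put $\tau=c\,n^{-(\alpha+\mu)/r}\|\mathbf B^\natural\|_F$ with $c$ small. By (8),

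$$\mathbb P\big(\|\mathbf R\mathbf G\mathbf B^\natural\|_F\le\tau\big)\le n^{-(\alpha+\mu)\rho}.$$

There are at most $Cn^q$ relations of order $q$, and $q\le2\mu\rho(q)$. By (5), with probability at least $1-Cn^{-\delta/2}$, *every* relation satisfies $\|\mathbf R\mathbf G\mathbf B^\natural\|_F>\tau$.

With probability at least $1-1/n$, every row of $\mathbf W$ has norm at most $\sigma(\sqrt m+2\sqrt{\log n})$. We have $m\ge r$ and $(\log n)/r\le n^{\delta/r}/\delta$. So any $t$ rows of $\mathbf W$ have Frobenius norm at most

$$\omega=C\sigma\sqrt m\,n^{\delta/(2r)}.$$

The SNR assumption and (5) give $4\kappa\omega<\tau$.

In Step 1, true blocks have score at most $\omega$, while false candidates have score above $\tau-\omega>\omega$. So exactly the true blocks are kept. In Step 2, edges of $\Gamma$ have score at most $2\kappa\omega$, while all other pairs have score above $\tau-2\kappa\omega>2\kappa\omega$. So every edge is retained. Lemma 4 with $f=0$ gives $\widehat{\mathbf\Pi}=\mathbf\Pi^\natural$. ∎

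## D. Useful Facts

Both facts below are standard. We include the arguments to fix the constants.

**Lemma 6.** *Put $\|u\|_*=\|u\|_2+\|u\|_1/\sqrt k$. If $n_0\ge CN$, then with probability at least $1-2e^{-cn_0}$, every $u\in\mathbb R^p$ satisfies*

$$\frac{\|\mathbf Gu\|_1}{n_0}\ge\sqrt{\frac2\pi}\,\|u\|_2-\frac{\|u\|_*}{100},\qquad\frac{\|\mathbf Gu\|_2}{\sqrt{n_0}}\le\|u\|_2+\frac{\|u\|_*}{100}.$$

*Proof.* The set $\mathcal K=\{u:\|u\|_*\le1\}$ has Gaussian width $w=\mathbb E\sup_{u\in\mathcal K}|\langle g,u\rangle|\le C\sqrt N$ (Plan and Vershynin, 2013, Lemma 2.3). Consider the two suprema

$$\sup_{u\in\mathcal K}\Big|\frac{\|\mathbf Gu\|_1}{n_0}-\sqrt{\frac2\pi}\,\|u\|_2\Big|,\qquad\sup_{u\in\mathcal K}\Big|\frac{\|\mathbf Gu\|_2}{\sqrt{n_0}}-\|u\|_2\Big|.$$

Each has expectation at most $Cw/\sqrt{n_0}$, by Plan and Vershynin (2014, Lemma 2.1) and Vershynin (2018, Theorem 9.1.1), respectively. Each is an $n_0^{-1/2}$-Lipschitz function of $\mathbf G$. Gaussian concentration and homogeneity finish the proof. ∎

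**Lemma 7 (pruning).** *Delete $f<\ell/100$ edges from a $\frac1{10}$-expander on $\ell$ vertices. The remaining graph contains a $\frac1{20}$-expander with at least $\ell-20f$ vertices.*

*Proof.* Call a vertex set $S$ *weak* if at most $|S|/20$ remaining edges leave it. The empty set is weak, and every weak set satisfies

$$\min\{|S|,\ell-|S|\}/10\le f+|S|/20.\tag{10}$$

Take a largest weak set $S$ with $|S|\le\ell/2$. By (10), $|S|\le20f<\ell/5$. Remove $S$.

Suppose that a set $S'$ violates $\frac1{20}$-expansion in what remains. Then $S\cup S'$ is weak. Its size exceeds $\ell/2$ by maximality, and is at most $(\ell+|S|)/2<3\ell/5$. Applying (10) to this set gives $\ell/25<f+3\ell/100$, which contradicts $f<\ell/100$. ∎
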